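\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\Am}{\mathbf{A}}\newcommand{\Bm}{\mathbf{B}}\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Dm}{\mathbf{D}}\newcommand{\Em}{\mathbf{E}}\newcommand{\Fm}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}\newcommand{\Hm}{\mathbf{H}}\newcommand{\Id}{\mathbf{I}}
\newcommand{\Mm}{\mathbf{M}}\newcommand{\Om}{\mathbf{O}}\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}\newcommand{\Sm}{\mathbf{S}}\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Um}{\mathbf{U}}\newcommand{\Vm}{\mathbf{V}}\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Xm}{\mathbf{X}}\newcommand{\Ym}{\mathbf{Y}}\newcommand{\Lt}{\tilde{\mathbf{L}}}
\newcommand{\cv}{\mathbf{c}}\newcommand{\dv}{\mathbf{d}}\newcommand{\ev}{\mathbf{e}}
\newcommand{\ov}{\mathbf{o}}\newcommand{\qv}{\mathbf{q}}\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\wv}{\mathbf{w}}\newcommand{\xv}{\mathbf{x}}
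\newcommand{\yv}{\mathbf{y}}\newcommand{\zv}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}\newcommand{\Oh}{\mathcal{O}}\newcommand{\Rg}{\mathcal{R}}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Eigen-updating in Polylogarithmic Time\\ for Sparse Matrices and Spectral Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral methods describe a large matrix or graph by a few extremal eigenvectors. When the data evolve, \textit{eigen-updating} schemes revise these vectors instead of recomputing them. Such schemes typically spend time linear in the dimension $n$ on each change, and they are restarted because their errors accumulate. We show that both drawbacks can be removed. We maintain $k$ approximate leading eigenvectors of any symmetric matrix with boundedly many nonzero entries per row, of either sign, under arbitrary entry changes. The worst-case time per change is $k^{\Oh(1)}(\log n)^{\Oh(1/\sqrt{\eps})}$ for eigenvalue error $\eps$. The same bound holds for the normalised Laplacian of a graph with arbitrary degrees under edge insertions and deletions. No eigengap is assumed, and the changes may be chosen by an adversary who sees the algorithm's memory. When there is a constant eigengap, the eigenspace is tracked to any angle at a cost polynomial in the inverse angle. This gives fully dynamic spectral clustering with polylogarithmic update and query times. We also prove an unconditional lower bound which locates the limit of eigen-updating: among schemes that store their vectors explicitly, update time $n^{o(1)}$ is possible exactly when $\eps\log^2n\to\infty$.
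\end{abstract}

\section{Introduction}

\textit{Spectral embeddings} are a basic tool of data analysis. In \textit{spectral clustering} \cite{njw}, for example, one computes the $k$ smallest eigenvectors of the normalised Laplacian of a graph and groups the vertices according to their coordinates in these vectors. The leading eigenvectors and singular vectors of sparse signed matrices play a similar role in dimensionality reduction and information retrieval.

The graphs and matrices in these applications change over time. Dhanjal, Gaudel and Cl\'emen\c{c}on \cite{dgc} proposed to follow them by storing a truncated eigen-decomposition, adding each change to it and truncating again. Their update has cost linear in the number $n$ of vertices, even if one edge has changed. Their perturbation bound concerns a single step, and they recompute the eigenvectors periodically to contain the accumulated error. This leaves a basic question. Can one keep provably accurate eigenvectors through an arbitrarily long sequence of changes, at a cost comparable to the size of each change?

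There are reasons to doubt it. An eigenvector depends on the whole matrix. Moreover, one change can destroy the current leading eigenvector, and its successor may have a large support in a distant part of the graph. Nevertheless, we show that the answer is yes. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalised Laplacian $\Lt$ of a graph undergoing edge insertions and deletions. Theorem \ref{thm:main} maintains orthonormal vectors $\vv_1,\ldots,\vv_k$ with
\begin{equation}\label{eq:acc}
\vv_i^T\Lt\vv_i\le\lambda_i+\eps\max(\lambda_i,\mu),\qquad i=1,\ldots,k,
\end{equation}
in worst-case time
\[
(k/\mu)^{\Oh(1)}(\log n)^{\Oh(1/\sqrt\eps)}
\]
per update. Here $\mu$ is the level below which the error is additive rather than relative. The $k$ coordinates of any vertex can be read within the same time. The theorem applies equally to the $k$ largest eigenpairs of any sparse symmetric matrix, with no condition on signs. It also bounds the canonical angles to the exact eigenspace at every time at which there is an eigengap. The exponential dependence on $1/\sqrt\eps$ cannot be avoided. Theorem \ref{thm:lower} shows that a scheme which stores its vectors explicitly must write $2^{\Omega(1/\sqrt\eps)}+\Omega(\mu^{-1/2})$ numbers per update, until this quantity reaches a power of $n$.

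The method has three ingredients. First, we replace $\Lt$ by a polynomial $p(\Lt)$ which magnifies the wanted eigenvalues, and whose degree is low enough that it acts locally. Second, we give a procedure which, on any region of the graph, accounts for the large part of $p(\Lt)$ by a few \textit{flat} vectors and a small set of exceptional coordinates. A flat vector has no large entries, so it survives many updates wherever they occur. Third, the exceptional coordinates and the surroundings of recent updates form a smaller region, which is treated in the same way but more often. Combining $J$ such levels loses a factor $\sqrt J$ in the norm of $p(\Lt)$. The polynomial need only overcome this factor, rather than the factor $\sqrt n$ which arises from a random starting vector. This is why its degree can be so low.

\medskip
Section \ref{sec:setting} defines the problem and reviews earlier work, and Section \ref{sec:filter} develops the polynomial filters. The updating algorithm is given in Section \ref{sec:alg} and its accuracy is proved in Section \ref{sec:quality}. Section \ref{sec:cluster} applies it to clustering. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:disc} lists the remaining questions.

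\medskip
\noindent\textbf{Notation}: Matrices are bold uppercase and vectors bold lowercase. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semi-definite order and $\Rg(\cdot)$ for the column space. The matrix $|\Am|$ is the entrywise absolute value of $\Am$, and $\Am[x,:]$ is its row $x$. For $S\subseteq\{1,\ldots,n\}$, the complement is $\bar S$ and $\Pm_S$ is the diagonal projector onto the coordinates in $S$. The base of $\log$ is two.

\section{Evolving Graphs and Matrices}\label{sec:setting}

The following model covers graphs and sparse matrices together.

\begin{definition}
Fix $\Delta\ge1$ and $m\ge\max(n,4)$. A \emph{state} is a symmetric matrix $\Wm\in\mathbb{R}^{n\times n}$ together with $\Dm=\diag(d_1,\ldots,d_n)$, such that
\[
d_x\ge\max\Big(1,\sum_y\big\lceil|\Wm_{xy}|\big\rceil\Big),\qquad\sum_xd_x\le m,\qquad\|\Delta\Am\|\le1,
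\]
where $\Am=\Dm^{-1/2}\Wm\Dm^{-1/2}$. We put $\Mm=\Delta\Am$, $\Lt=\Id-\Mm$ and $\vol(S)=\sum_{x\in S}d_x$. An \emph{update} at $\{x,y\}$ leads to another state by changing each of $\Wm_{xy}=\Wm_{yx}$, $d_x$ and $d_y$ by at most $2$.
\end{definition}

The eigenvalues of $\Lt$ are $0\le\lambda_1\le\cdots\le\lambda_n\le2$, with orthonormal eigenvectors $\qv_1,\ldots,\qv_n$, and $\Qm_k=[\qv_1,\ldots,\qv_k]$. We write $\Lt_t$ for the matrix after $t$ updates. There are two cases of interest.
\begin{enumerate}
\item[(S)] \textit{Sparse matrices.} Here $\Mm$ is any symmetric matrix with $\|\Mm\|\le1$ and at most $\Delta$ nonzero entries per row, and an update resets one symmetric pair of entries. Take $\Wm=\Mm$ and $\Dm=\Delta\Id$. The smallest eigenvectors of $\Lt$ are the largest of $\Mm$.
\item[(G)] \textit{Graphs.} Here $\Wm$ is the adjacency matrix of a graph, possibly with parallel edges, and an update inserts or deletes an edge. Take $d_x=\max(1,\deg x)$ and $\Delta=1$, whatever the degrees. Then $\Lt$ is the normalised Laplacian, and an isolated vertex contributes the eigenvalue $1$.
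\end{enumerate}

\begin{definition}
An \emph{explicit scheme of width $w$} stores an $n\times w$ array whose column space contains its current output vectors. It is \emph{$(\eps,\mu)$-accurate} if these vectors are orthonormal and satisfy \eqref{eq:acc}.
\end{definition}

We count operations on real numbers, including square roots and Gaussian samples. As in \cite{dgc}, a small dense symmetric eigenproblem is charged cubic time.

The scheme of \cite{dgc} is explicit, as are the SVD update of Zha and Simon \cite{zs} on which it builds, the first-order update of Ning et al.\ \cite{ning} and the recent projection method of Eini et al.\ \cite{eini}. All of them rewrite dense vectors of length $n$ at each step. Zhang et al.\ \cite{timers} monitor the accumulated error of such schemes in order to decide when to restart.

The dynamic algorithms literature offers guarantees that hold at all times. Algebraic methods approximate the largest eigenvalue of a dense matrix in polynomial time per entry change, for instance $\Oh(n^{1.407})$ at fixed accuracy \cite{bns}. A spectral sparsifier can be maintained in polylogarithmic time \cite{adkkp}, but computing its eigenvectors afresh takes time at least $n$. The closest work to ours is that of Adil and Saranurak \cite{as}, who ask whether the largest eigenvalue can be maintained in polylogarithmic time per changed entry. They achieve this for one eigenpair of a positive semi-definite matrix, which may be dense. Their updates must all decrease the matrix and be fixed in advance, and their bound is amortised. For matrices with boundedly many nonzero entries per row we answer their question for arbitrary adaptive updates, for $k$ eigenpairs and in the worst case.

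For clustering itself, Laenen and Sun \cite{ls} treat edge insertions under the assumption that a cluster structure recurs regularly. They obtain constant amortised update time, and an amortised query time which is below $n$ by a polylogarithmic factor. The fully dynamic method of \cite{coreset} maintains a small summary of the graph on which to cluster. We know of no published algorithm which maintains \eqref{eq:acc} on all graphs, or on all sparse matrices, in subpolynomial time per update.

Several of our tools are standard. Chebyshev filters underlie the analysis of Krylov methods \cite{mm}, and truncated random walks come from local clustering \cite{st}. Gharibian and Le Gall \cite{gl} evaluate low-degree polynomials of a sparse matrix locally to estimate an eigenvalue, given a vector correlated with the eigenvector. Our main task is to maintain such vectors. Algorithm \ref{alg:peel} borrows from Orecchia, Sachdeva and Vishnoi \cite{osv} the idea of reducing a trace by acting on the vertices where a random embedding concentrates. It also uses a determinant potential, as in online row sampling \cite{cmp}. Rebuilding at several time scales in the background is classical \cite{overmars}, and a related hierarchy is used for expander pruning in \cite{nsw}.

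\section{Polynomial Filtering}\label{sec:filter}

Fix integers $1\le k<n$ and $J\ge1$, and numbers $\eps,\delta,\mu\in(0,1]$, with $\mu=1$ if $\Delta>1$. The integer $J$ will count levels, and $\delta$ is the finer accuracy obtained when there is an eigengap. Costs are expressed through
\[
Q=\frac{k\log m}{\mu}\,(2\Delta)^{\log(2J/\delta)/\sqrt\eps}.
\]
Let $\Sigma$ consist of the multiples of $2/\lceil8/(\eps\mu)\rceil$ in $(0,2]$, and set
\begin{gather*}
\Lambda=600\sqrt{(J+1)/\delta},\qquad q=\lceil3\log(2\Lambda)/\sqrt\eps\,\rceil,\qquad K=(27\Delta)^q,\qquad h=q\lceil1/\mu\rceil,\\
\kappa=\lceil2k\log K\rceil,\qquad\ell=2\kappa(J+1)|\Sigma|,\qquad\eta=\frac{\delta}{24\ell hK^4},\qquad\gamma=\frac{\eta}{9hK},\qquad\Gamma=\frac{4(h+1)^2}{\gamma^6}.
\end{gather*}
All these numbers and their reciprocals are at most $Q^{\Oh(1)}$, with absolute constants in the exponent.

The flatness of a vector is measured by $\|\uv\|_*=\max_x|\uv_x|/\sqrt{d_x}$, so that $\|\Pm_S\uv\|\le\sqrt{\vol(S)}\,\|\uv\|_*$. We use the \textit{Schur test}: if $\wv$ is a positive vector with $|\Em|\wv\le\alpha\wv$ and $|\Em|^T\wv\le\beta\wv$ entrywise, then $\|\Em\|\le\sqrt{\alpha\beta}$. The vector $\sqrt\dv=(\sqrt{d_x})_x$ satisfies $|\Am|\sqrt\dv\le\sqrt\dv$. Hence $\Am$ increases neither $\|\cdot\|$ nor $\|\cdot\|_*$.

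\begin{definition}
The \emph{weight} of a polynomial $\varphi$ is $\sum_i|a_i|$, where $\varphi(1-\Delta z)=\sum_ia_iz^i$. The polynomial is \emph{tame} if it has degree at most $h$ and weight at most $K$.
\end{definition}

For a set $N$ let $\Lt^{(N)}=\Id-\Delta\Pm_N\Am\Pm_N$. Since $\varphi(\Lt)=\sum_ia_i\Am^i$, for tame $\varphi$ the matrices $\varphi(\Lt)$ and $\varphi(\Lt^{(N)})$ increase each of the two norms by a factor of at most $K$. The polynomial $\varphi(\lambda)=\lambda$ is tame.

Our first lemma gives two filters for each threshold. One detects the eigenvalues below the threshold, and the other converts a detection into a small Rayleigh quotient.

\begin{lemma}\label{lem:filter}
Let $\sigma\in\Sigma$ and $\tau=\sigma+\frac\eps4\max(\sigma,\mu)$. There are tame polynomials $p_\sigma$ and $f_\sigma$ such that
\begin{enumerate}
\item[(i)] $p_\sigma\ge\Lambda$ on $[0,\sigma]$;
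\item[(ii)] if $\|p_\sigma(\Lt)\wv\|\ge2\|\wv\|$, then $\vv=f_\sigma(\Lt)\wv$ satisfies $\vv^T(\tau\Id-\Lt)\vv\ge\|\wv\|^2/h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Put $r=\lceil1/\max(\sigma,\mu)\rceil$ and
\[
\xi=\frac{4-\lambda}{4-\tau},\qquad y=\xi^r,\qquad p_\sigma(\lambda)=T_q(y),\qquad f_\sigma(\lambda)=yU_{q-1}(y).
\]
Both degrees are $qr\le h$. We have $\tau\le5/2$ and $r\tau\le15/4$. The weight of $y$ is $((3+\Delta)/(4-\tau))^r$. If $\Delta=1$ this is at most $\exp(r\tau/(4-\tau))\le e^{5/2}<13$. Otherwise $r=1$ and it is at most $3\Delta$. Weight is subadditive and submultiplicative, so the three-term recurrence bounds the weights of $T_j(y)$ and $U_j(y)$ by $(27\Delta)^j$. Both polynomials are therefore tame.

For $\lambda\le\sigma$ we have $y\ge1+r(\tau-\sigma)/4\ge1+\eps/16$. Hence
\[
T_q(y)\ge\tfrac12\big(1+\sqrt{\eps/8}\big)^q\ge\tfrac12\,2^{q\sqrt\eps/3}\ge\Lambda .
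\]
For (ii), use the identity $T_q(y)^2-1=(y^2-1)U_{q-1}(y)^2$ and the convexity bound $\xi^{-2r}\ge1-2r(\xi-1)$. On $[0,2]$ they give
\[
p_\sigma(\lambda)^2-1=(1-\xi^{-2r})f_\sigma(\lambda)^2\le\frac{2r}{4-\tau}\,(\tau-\lambda)f_\sigma(\lambda)^2 .
\]
Thus $3\|\wv\|^2\le\frac{2r}{4-\tau}\vv^T(\tau\Id-\Lt)\vv$, and $0<2r/(4-\tau)\le2h$.
\end{proof}

A tame polynomial can be applied to vectors supported on $S$ without going far from $S$, even in the presence of large degrees.

\begin{lemma}\label{lem:local}
Given a nonempty set $S$, one can find in time $Q^{\Oh(1)}\vol(S)$ a set $N=N(S)\supseteq S$ with $\vol(N)\le(h+1)^2\gamma^{-2}\vol(S)$ such that, for $0\le i\le h$ and all tame $\varphi$,
\[
\|\Pm_{\bar N}\Am^i\Pm_S\|\le\gamma,\qquad\big\|\big(\varphi(\Lt)-\varphi(\Lt^{(N)})\big)\Pm_S\big\|\le\eta .
\]
We put $N(\emptyset)=\emptyset$.
\end{lemma}
\begin{proof}
Put $\theta=\gamma^2/(h+1)$ and let $\wv_0$ be the indicator vector of $S$. Obtain $\wv_{i+1}$ from $\Dm^{-1}|\Wm|\wv_i$ by setting the entries below $\theta$ to zero. Let $N$ be the union of the supports of $\wv_0,\ldots,\wv_h$. The sum $\sum_xd_x(\wv_i)_x$ does not increase with $i$, so each support has volume at most $\vol(S)/\theta$. Row $x$ of $\Wm$ has at most $d_x$ nonzero entries. This proves the bounds on volume and time.

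The row sums of $\Dm^{-1}|\Wm|$ are at most one, so by induction $(\Dm^{-1}|\Wm|)^i\wv_0\le\wv_i+i\theta$ entrywise. Outside $N$ this is at most $\gamma^2$. Hence $\Em=\Pm_{\bar N}\Am^i\Pm_S$ satisfies $|\Em|\sqrt\dv\le\gamma^2\sqrt\dv$ and $|\Em|^T\sqrt\dv\le\sqrt\dv$, and the Schur test gives the first bound. With $\Am_N=\Pm_N\Am\Pm_N$ we have
\[
(\Am^{i+1}-\Am_N^{i+1})\Pm_S=\Pm_{\bar N}\Am^{i+1}\Pm_S+\Pm_N\Am(\Am^i-\Am_N^i)\Pm_S .
\]
So $\|(\Am^i-\Am_N^i)\Pm_S\|\le i\gamma$, and the second bound follows from $Kh\gamma\le\eta$.
\end{proof}

The effect of updates on a tame polynomial is local in the same sense.

\begin{lemma}\label{lem:stable}
Let the states $(\Wm,\Dm)$ and $(\Wm',\Dm')$ be separated by at most $\nu\ge1$ updates, in either order. From the first state and the list of updates one can find in time $Q^{\Oh(1)}\nu$ a \emph{disturbed set} $S$, with $\vol(S)\le\Gamma\nu$, such that for all tame $\varphi$
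\begin{equation}\label{eq:stable}
\big\|\big(\varphi(\Lt')-\varphi(\Lt)\big)\Pm_{\bar S}\big\|\le\eta .
\end{equation}
Consequently every vector $\uv$ satisfies
\begin{equation}\label{eq:flat}
\big\|\big(\varphi(\Lt')-\varphi(\Lt)\big)\uv\big\|\le\eta\|\uv\|+2K\sqrt{\Gamma\nu}\,\|\uv\|_* .
\end{equation}
Volumes and $\|\cdot\|_*$ refer to the first state.
\end{lemma}
\begin{proof}
Let $c_x$ count the updates that involve $x$. Then $|d'_x-d_x|$ and $\sum_y|\Wm'_{xy}-\Wm_{xy}|$ are at most $2c_x$. Define
\[
S_1=\{x:c_x>\gamma^2d_x\},\qquad S_2=S_1\cup\Big\{y:\sum_{x\in S_1}|\Wm_{xy}|>\gamma^2d_y\Big\},\qquad S=N(S_2).
\]
We have $\vol(S_1)\le2\nu\gamma^{-2}$ and $\vol(S_2)\le2\gamma^{-2}\vol(S_1)$. With Lemma \ref{lem:local} this gives the bounds on volume and time.

For $y\notin S_2$ we have $\sum_{x\in S_1}|\Wm_{xy}|\le\gamma^2d_y$ and $\sum_{x\in S_1}|\Wm'_{xy}|\le3\gamma^2d_y\le6\gamma^2d'_y$. The Schur test, applied in each state, gives
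\[
\|\Pm_{S_1}(\Am'-\Am)\Pm_{\bar S_2}\|\le(1+\sqrt6)\gamma .
\]
Next write $\Pm=\Pm_{\bar S_1}$ and $\Em=\Pm\Dm'^{1/2}\Dm^{-1/2}$. Then $\|\Em-\Pm\|\le2\gamma^2$, so $\|\Em\Am'\Em-\Pm\Am'\Pm\|\le5\gamma^2$. The matrix
\[
\Em\Am'\Em-\Pm\Am\Pm=\Pm\Dm^{-1/2}(\Wm'-\Wm)\Dm^{-1/2}\Pm
\]
has norm at most $2\gamma^2$ by the Schur test. As $\gamma\le1/2$, these bounds add up to $\|(\Am'-\Am)\Pm_{\bar S_2}\|\le7\gamma$.

By Lemma \ref{lem:local} and symmetry, $\|\Pm_{S_2}\Am^i\Pm_{\bar S}\|\le\gamma$ for $i\le h$. Since $\|\Am'-\Am\|\le2$, we obtain $\|(\Am'-\Am)\Am^i\Pm_{\bar S}\|\le9\gamma$. The identity $\Am'^j-\Am^j=\sum_{i<j}\Am'^{\,j-1-i}(\Am'-\Am)\Am^i$ now bounds the left side of \eqref{eq:stable} by $9\gamma hK=\eta$. For \eqref{eq:flat}, split $\uv$ into $\Pm_{\bar S}\uv$ and $\Pm_S\uv$.
\end{proof}

\section{Incremental Eigen-approximation}\label{sec:alg}

By \eqref{eq:flat}, a computation made with a flat vector remains valid after many updates. We first show how to find flat vectors that matter, and then arrange these computations in time.

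\subsection{Flat Vectors and Exceptional Coordinates}

Algorithm \ref{alg:peel} receives a matrix $\Fm$, which will be a local version of $p_\sigma(\Lt)$. In each round it runs a block power method on the part of $\Fm$ not yet accounted for. If the result concentrates on a set of small volume, that set is declared exceptional. Otherwise the round yields a flat vector. The parameters are
\[
a=\lceil\log m\rceil,\qquad\kappa'=\lceil144\ln(nK^{4a})\rceil,\qquad g=\big\lceil11\ln\big(4m^{11}\ell(\kappa+\kappa')\big)\big\rceil,
\]
all of which are $Q^{\Oh(1)}$.

\begin{algorithm}[ht]
\caption{Extraction of Flat Vectors}\label{alg:peel}
\begin{algorithmic}[1]
\REQUIRE Matrix $\Fm\in\mathbb{R}^{n\times n}$ with $\|\Fm\|\le K$, scale $s\ge1$
\STATE Let $Z=\emptyset$ and let $\Um$ have no columns; throughout, $\Ym=\Fm\Um$
\WHILE{$\Um$ has fewer than $\kappa$ columns and step \ref{st:heavy} has run fewer than $\kappa'$ times}
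\STATE Let $\Bm=\Pm_{\bar Z}\Fm^T(\Id+\Ym\Ym^T)^{-1}\Fm\Pm_{\bar Z}$, as an operator
\STATE Compute $\Gm=\Bm^a\boldsymbol\Xi$, where $\boldsymbol\Xi\in\mathbb{R}^{n\times g}$ has fresh independent $\mathcal N(0,1/g)$ entries
\STATE Leave the loop if $\|\Gm\|_F\le10^{4a}$ \label{st:stop}
\STATE Let $S=\{x:\|\Gm[x,:]\|^2>d_x\|\Gm\|_F^2/s\}$
\IF{$\|\Pm_S\Gm\|_F\ge\|\Gm\|_F/6$}
\STATE $Z\leftarrow Z\cup S$ \label{st:heavy}
\ELSE
\STATE Among the vectors $\uv=\wv/(\|\wv\|^2+\|\Gm\|_F^2/g)^{1/2}$, with $\wv$ a column of $\Pm_{\bar S}\Gm$, append to $\Um$ one that maximises $\uv^T\Bm\uv$ \label{st:flat}
\ENDIF
\ENDWHILE
\RETURN $Z$ and $\Um$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
The output of Algorithm \ref{alg:peel} always has $\vol(Z)\le\kappa's$, and $Z=\emptyset$ if $s=1$. Each column $\uv$ of $\Um$ is supported on the indices of the nonzero columns of $\Fm$, and satisfies $\|\uv\|\le1$ and $\|\uv\|_*^2\le g/s$. With probability at least $1-m^{-10}/\ell$, one of the following holds:
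\begin{enumerate}
\item[(a)] $\Fm\Pm_{\bar Z}\Fm^T\preceq2\cdot10^4\,(\Id+\Ym\Ym^T)$;
\item[(b)] $\|\Ym\zv\|^2\ge16(\|\zv\|^2+\|\Um\zv\|^2)$ for all $\zv$ in some subspace of dimension $k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each set $S$ has volume at most $s$, and is empty if $s=1$. The columns of $\Gm$ lie in $\Rg(\Bm)$, so they vanish on $Z$ and on the indices of zero columns of $\Fm$. The bounds on $\uv$ follow from its normalisation and the definition of $S$.

For a fixed row vector, multiplication by $\boldsymbol\Xi$ preserves the squared norm within a factor of two except with probability $2e^{-g/11}$, by the Chernoff bound for $\chi^2$ variables. There are at most $\kappa+\kappa'$ rounds. With the stated probability, therefore, this holds in every round for every row of $\Bm^a$ and of $\Bm^{a+1/2}$. Assume so, and put $\Phi=\tr\Bm^{2a}$. Then
\[
\Phi/2\le\|\Gm\|_F^2\le2\Phi,\qquad\|\Bm\|^{2a}\le\Phi\le n\|\Bm\|^{2a},\qquad(2n)^{1/2a}\le2 .
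\]
Statement (a) is equivalent to $\|\Bm\|\le2\cdot10^4$. It therefore holds if the loop is left at step \ref{st:stop}. In a round that passes this step, $\|\Bm\|\ge10^4/2$.

\textit{Rounds that enlarge $Z$.} Here $\tr(\Pm_S\Bm^{2a})\ge\|\Pm_S\Gm\|_F^2/2\ge\Phi/144$. The next matrix is $\Bm'=\Pm_{\bar S}\Bm\Pm_{\bar S}$. Take an orthonormal basis of $\Rg(\Pm_{\bar S})$ consisting of eigenvectors $\ev$ of $\Bm'$. Summing Jensen's inequality $(\ev^T\Bm\ev)^{2a}\le\ev^T\Bm^{2a}\ev$ over this basis gives
\[
\tr\Bm'^{\,2a}\le\tr(\Pm_{\bar S}\Bm^{2a})\le(1-1/144)\Phi .
\]
The other rounds decrease $\Bm$ in the semi-definite order, so they do not increase $\Phi$. Initially $\Phi\le nK^{4a}$. Hence $\Phi\le1$ after $\kappa'$ executions of step \ref{st:heavy}, and then (a) holds.

\textit{Rounds that enlarge $\Um$.} The power mean inequality gives $\tr\Bm^{2a+1}\ge\Phi(\Phi/n)^{1/2a}\ge\Phi\|\Bm\|/2$. So $\|\Bm^{1/2}\Gm\|_F^2\ge\|\Bm\|\,\|\Gm\|_F^2/8$, and
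\[
\|\Bm^{1/2}\Pm_{\bar S}\Gm\|_F\ge\big(\tfrac13-\tfrac16\big)\|\Bm\|^{1/2}\|\Gm\|_F .
\]
The squared denominators in step \ref{st:flat} sum to at most $2\|\Gm\|_F^2$. The chosen vector thus has $\uv^T\Bm\uv\ge\|\Bm\|/72>69$. Since $\uv$ vanishes on $Z$, appending $\Fm\uv$ to $\Ym$ multiplies $\det(\Id+\Ym\Ym^T)$ by $1+\uv^T\Bm\uv>70$.

Suppose finally that $\Um$ reaches $\kappa$ columns. Then $\det(\Id+\Ym^T\Ym)>70^\kappa$, whereas $\det(\Id+\Um^T\Um)\le2^\kappa$ by Hadamard's inequality. The generalised eigenvalues of $\Id+\Ym^T\Ym$ with respect to $\Id+\Um^T\Um$ therefore have product greater than $35^\kappa$. Each is at most $K^2$. If at most $k$ of them were at least $17$, the product would be at most $K^{2k}17^\kappa\le34^\kappa$. So at least $k+1$ of them are at least $17$, which gives (b).
\end{proof}

\subsection{A Hierarchy of Epochs}

Let $b=\lceil m^{1/J}\rceil\ge2$. For $0\le j\le J$, an \textit{epoch of level $j$} is a set of times $I=\{ib^j,\ldots,(i+1)b^j-1\}$ with $i\ge0$. If $j<J$, its \textit{parent} $I^+$ is the epoch of level $j+1$ containing it. Each epoch has a snapshot time $t_I$ and a scale $s_j$. For $I=\{t\}$ of level zero, $t_I=t$ and $s_0=1$. For $j\ge1$,
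\[
t_I=\min I-2b^j,\qquad s_j=12K^2\Gamma g\,b^j/\eta^2 .
\]
States at negative times equal the initial state. Note that $0\le t-t_I\le3b^j$ for all $t\in I$. Algorithm \ref{alg:epoch} prepares the vectors used during $I$. It examines only the exceptional coordinates of the parent and the coordinates disturbed since the parent's snapshot.

\begin{algorithm}[ht]
\caption{Preparation of an Epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\REQUIRE Epoch $I$ of level $j$; all steps use the state at time $t_I$
\STATE If $j<J$, find the disturbed set $S_I$ of Lemma \ref{lem:stable} for the updates between $t_{I^+}$ and $t_I$
\FOR{$\sigma\in\Sigma$}
\STATE Let $R=R_{I,\sigma}$ be $\{1,\ldots,n\}$ if $j=J$, and $S_I\cup Z_{I^+,\sigma}$ otherwise
\STATE Find $N=N(R)$ and $N'=N(N)$, and let $\Fm_{I,\sigma}=p_\sigma(\Lt^{(N)})\Pm_R$, as an operator
\STATE Obtain $Z_{I,\sigma}$ and $\Um_{I,\sigma}$ from Algorithm \ref{alg:peel} with input $\Fm_{I,\sigma}$ and $s_j$
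\STATE Compute $\Ym_{I,\sigma}=\Fm_{I,\sigma}\Um_{I,\sigma}$ and $\Ym'_{I,\sigma}=f_\sigma(\Lt^{(N')})\Ym_{I,\sigma}$
\ENDFOR
\STATE Let $\Xm_I$ consist of the columns of all the matrices $\Ym_{I,\sigma}$ and $\Ym'_{I,\sigma}$
\STATE Store $\xv^T\xv'$ and $\xv^T\Lt\xv'$ for all columns $\xv$ of $\Xm_I$ and $\xv'$ of $\Xm_{I'}$, for all epochs $I'\supseteq I$ \label{st:gram}
\end{algorithmic}
\end{algorithm}

\subsection{Recovering the Eigenvectors}\label{sub:ritz}

At time $t$, let $I_0\subset\cdots\subset I_J$ be the epochs containing $t$, and let $\Xm=[\Xm_{I_0}\ \cdots\ \Xm_{I_J}]$. This matrix has at most $\ell$ columns. The numbers stored in step \ref{st:gram} form the matrix $\Xm^T\Xm$ and a symmetric approximation $\Hm$ of $\Xm^T\Lt_t\Xm$. Put
\[
\zeta=2\ell\eta K^4=\frac{\delta}{12h},\qquad\hat\Hm=\Hm+2\zeta\Id .
\]
We shall see that $\hat\Hm$ is positive definite. Let $1/\pi_1\ge\cdots\ge1/\pi_k$ be the largest generalised eigenvalues of $\Xm^T\Xm$ with respect to $\hat\Hm$. Let the columns of $\Cm$ be corresponding eigenvectors, chosen so that
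\[
\Cm^T\Xm^T\Xm\Cm=\Id,\qquad\Cm^T\hat\Hm\Cm=\diag(\pi_1,\ldots,\pi_k).
\]
The output consists of $\pi_1,\ldots,\pi_k$ and $\Vm=\Xm\Cm$, which is kept as this product. A row of $\Vm$ is computed in time $\Oh(k\ell)$. If $\Xm$ has rank less than $k$, the algorithm reports failure at this time.

\subsection{Cost and Adaptivity}\label{sub:cost}

We keep the state in persistent balanced search trees \cite{dsst}. An update, or an access to a past state, then costs $\Oh(\log m)$ in the worst case.

Consider an epoch of level $j$. If $j=J$ then $\vol(R)\le m\le b^J$. Otherwise at most $3b^{j+1}$ updates separate $t_{I^+}$ from $t_I$, and each changes the volume of a set by at most $4$. Hence
\[
\vol(R)\le3\Gamma b^{j+1}+\kappa's_{j+1}+12b^{j+1}\le b^{j+1}Q^{\Oh(1)} .
\]
All vectors in Algorithm \ref{alg:peel} are supported on $N$, and only the rows of $\boldsymbol\Xi$ in $R$ are generated. The inverse is applied as $\Id-\Ym(\Id+\Ym^T\Ym)^{-1}\Ym^T$. In step \ref{st:gram} of Algorithm \ref{alg:epoch} we form $\Lt\xv$, and look up $\xv'$ only on the supports of $\xv$ and $\Lt\xv$. The preparation therefore takes time $b^{j+1}Q^{\Oh(1)}$, whatever the random choices.

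For $j\ge1$ we spread this work evenly over the $b^j$ updates following time $t_I$. Every epoch $I'$ with parent $I$ has $t_{I'}\ge\min I-b^j=t_I+b^j$, so the results are ready when $I'$ needs them. During the next $b^j$ updates we copy the nonzero entries of $\Xm_I$ into an $n\times3\ell$ array, which has three blocks of columns per level, used in rotation. We erase these entries during the $b^j$ updates after $I$ ends. An epoch of level zero is prepared and copied within its own update.

Thus the scheme is explicit of width $3\ell$, and each update takes time $m^{1/J}Q^{\Oh(1)}$. The work scheduled up to time zero concerns at most three epochs per level. It takes time $mQ^{\Oh(1)}$, because every set has volume at most $m$.

The updates may be chosen by an adversary who sees the whole memory, though not future random samples. In each round of Algorithm \ref{alg:peel}, the matrix $\Bm$ is determined before $\boldsymbol\Xi$ is drawn. Lemma \ref{lem:peel} therefore still applies. At most $\ell$ calls are relevant to a given time $t$, so with probability at least $1-m^{-10}$ all of them satisfy (a) or (b). We then call $t$ \textit{successful}. The rest of the analysis is deterministic.

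\section{Eigen-approximation Quality}\label{sec:quality}

Fix a time $t$ and write $\Lt=\Lt_t$. We first check that the stored vectors are still valid. We then show that the levels, taken together, overlook no eigenvector that is needed.

\subsection{Validity of the Stored Vectors}

\begin{lemma}\label{lem:age}
Let $t\in I$, and let $\uv$, $\yv$ and $\yv'$ be corresponding columns of $\Um_{I,\sigma}$, $\Ym_{I,\sigma}$ and $\Ym'_{I,\sigma}$. Then $\|\yv\|\le K$, $\|\yv'\|\le K^2$ and
\[
\|\yv-p_\sigma(\Lt)\uv\|\le3\eta,\qquad\|\yv'-f_\sigma(\Lt)\yv\|\le3\eta K .
\]
Moreover,
\begin{equation}\label{eq:gram}
\Xm^T\Lt\Xm+\zeta\Id\preceq\hat\Hm\preceq\Xm^T\Lt\Xm+3\zeta\Id .
\end{equation}
\end{lemma}
\begin{proof}
Let $j$ be the level of $I$. Let $\xv$ be $\uv$, $\yv$ or $\yv'$, and let $e$ be $0$, $1$ or $2$ accordingly. Lemma \ref{lem:peel} and tameness give $\|\xv\|\le K^e$ and $\|\xv\|_*\le K^e\sqrt{g/s_j}$, in the state at time $t_I$. If $j\ge1$, then \eqref{eq:flat} with $\nu=3b^j$ and the definition of $s_j$ give, for every tame $\varphi$,
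\begin{equation}\label{eq:age}
\big\|\big(\varphi(\Lt)-\varphi(\Lt_{t_I})\big)\xv\big\|\le2\eta K^e .
\end{equation}
If $j=0$ the left side vanishes. Since $\uv$ is supported on $R$ and $\yv$ on $N$, adding the errors of Lemma \ref{lem:local} proves the two approximation bounds.

An entry of $\Hm-\Xm^T\Lt\Xm$ has the form $\xv^T(\Lt_{t_I}-\Lt)\xv'$, where $t\in I$, the vector $\xv$ is a column of $\Xm_I$ and $\|\xv'\|\le K^2$. By \eqref{eq:age} with $\varphi(\lambda)=\lambda$, its absolute value is at most $2\eta K^4$. So $\|\Hm-\Xm^T\Lt\Xm\|\le\zeta$, which gives \eqref{eq:gram}.
\end{proof}

\subsection{Combining the Levels}

Fix $\sigma\in\Sigma$ and let $\Tm=p_\sigma(\Lt)$. We abbreviate the subscript $I_j,\sigma$ to $j$, and put $\Ym=[\Ym_0\ \cdots\ \Ym_J]$ and $\Ym'=[\Ym'_0\ \cdots\ \Ym'_J]$.

\begin{definition}
A coefficient vector $\zv$ is \emph{amplified} if $\|\Tm\Ym\zv\|\ge2\|\Ym\zv\|$ and $\|\Ym\zv\|\ge\|\zv\|$.
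\end{definition}

The next lemma is the central step. Either one level already holds enough amplified vectors, or the current matrix $\Tm$ is captured by $\Ym$ up to an error depending only on the number of levels.

\begin{lemma}\label{lem:glue}
If $t$ is successful, one of the following holds:
\begin{enumerate}
\item[(A)] $\Tm=\Em_1+\Ym\Em_2$ for some matrices with $\|\Em_1\|,\|\Em_2\|\le150\sqrt{J+1}$;
\item[(B)] there is a subspace of dimension $k+1$ consisting of amplified vectors.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that case (b) of Lemma \ref{lem:peel} holds at some level $j$. Take $\zv$ in the subspace it provides and let $\wv=\Ym_j\zv$. Then $\|\zv\|$ and $\|\Um_j\zv\|$ are at most $\|\wv\|/4$. Lemma \ref{lem:age} gives $\|\wv-\Tm\Um_j\zv\|\le3\eta\sqrt\ell\,\|\zv\|\le\|\wv\|/4$. Therefore
\[
\tfrac34\|\wv\|^2\le\wv^T\Tm\Um_j\zv\le\tfrac14\|\Tm\wv\|\,\|\wv\| .
\]
So $\zv$, padded with zeros, is amplified, and (B) holds.

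Otherwise case (a) holds at every level. The sets $\Omega_j=R_j\setminus(R_0\cup\cdots\cup R_{j-1})$ partition the coordinates, because $R_J$ contains them all. The set $\Omega_j$ avoids $Z_j$, since $Z_0=\emptyset$ and $Z_j\subseteq R_{j-1}$ for $j\ge1$. It also avoids the disturbed sets $S_{I_0},\ldots,S_{I_{j-1}}$. Applying \eqref{eq:stable} to each consecutive pair of the times $t=t_{I_0},t_{I_1},\ldots,t_{I_j}$, and then Lemma \ref{lem:local}, we get
\[
\|(\Tm-\Fm_j)\Pm_{\Omega_j}\|\le(j+1)\eta .
\]
Hence $\hat\Tm=\sum_j\Fm_j\Pm_{\Omega_j}$ satisfies $\|\Tm-\hat\Tm\|\le(J+1)^2\eta\le1$. As the sets $\Omega_j$ are disjoint,
\[
\hat\Tm\hat\Tm^T=\sum_j\Fm_j\Pm_{\Omega_j}\Fm_j^T\preceq2\cdot10^4\big((J+1)\Id+\Ym\Ym^T\big)=\Sm\Sm^T,
\]
where $\Sm=100\sqrt2\,[\sqrt{J+1}\,\Id\quad\Ym]$. The matrix $\Em=\Sm^T(\Sm\Sm^T)^{-1}\hat\Tm$ then has $\|\Em\|\le1$ and $\hat\Tm=\Sm\Em$. Splitting $\Em$ into its two blocks of rows gives $\Tm=\Em_1+\Ym\Em_2$ with $\|\Em_1\|\le1+100\sqrt{2(J+1)}$ and $\|\Em_2\|\le100\sqrt2$. This is (A).
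\end{proof}

\subsection{Accuracy of the Eigenvalues and Eigenvectors}

We come to the main result. Write $\lambda_i^+=\lambda_i+\eps\max(\lambda_i,\mu)$, and let $\Theta$ denote the canonical angles between two subspaces.

\begin{theorem}\label{thm:main}
Let $1\le k<n$, $J\ge1$ and $\eps,\delta,\mu\in(0,1]$, with $\mu=1$ if $\Delta>1$, and let
\[
Q=k\mu^{-1}(\log m)(2\Delta)^{\log(2J/\delta)/\sqrt\eps}.
\]
The algorithm of Section \ref{sec:alg} is an explicit scheme of width $Q^{\Oh(1)}$. It takes time $mQ^{\Oh(1)}$ for initialisation, worst-case time $m^{1/J}Q^{\Oh(1)}$ per update, and time $Q^{\Oh(1)}$ to return a row of $\Vm$. For any adaptively chosen updates and any time $t$, with probability at least $1-m^{-10}$ we have $\Vm^T\Vm=\Id$, $\Vm^T\Lt_t\Vm\preceq\diag(\pi_1,\ldots,\pi_k)$ and the following.
\begin{enumerate}
\item[(i)] $\lambda_i\le\pi_i\le\lambda_i^+$ for all $i\le k$.
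\item[(ii)] $\pi_i\le\lambda_i+\delta$ for all $i\le k$ such that $\lambda_{k+1}\ge\lambda_i^+$.
\item[(iii)] If $\lambda_{k+1}\ge\lambda_k^+$, then
\[
\|\sin\Theta(\Rg(\Qm_k),\Rg(\Vm))\|_F^2\le\frac{k\delta}{\lambda_{k+1}-\lambda_k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The costs were established in Section \ref{sub:cost}, and we may assume that $t$ is successful. By \eqref{eq:gram}, $\hat\Hm$ is positive definite. By the Courant--Fischer theorem, $\Xm$ has rank at least $i$ and $\pi_i\le\theta$ whenever
\begin{equation}\label{eq:cf}
\cv^T\hat\Hm\cv\le\theta\|\Xm\cv\|^2\quad\text{for all $\cv$ in some subspace of dimension $i$.}
\end{equation}
Fix $i\le k$, and let $\sigma$ be the least element of $\Sigma$ with $\sigma\ge\lambda_i$. Then $\sigma\le\lambda_i+\eps\mu/4$, so the number $\tau$ of Lemma \ref{lem:filter} is at most $\lambda_i^+$.

We claim that there is an $i$-dimensional subspace of amplified vectors. In case (B) of Lemma \ref{lem:glue} this is immediate. In case (A), let $\vv$ be a unit vector in $\Rg(\Qm_i)$. By Lemma \ref{lem:filter}(i), $\vv=\Tm\vv'$ for a unique $\vv'\in\Rg(\Qm_i)$, and $\|\vv'\|\le1/\Lambda$. The vector $\zv=\Em_2\vv'$ then satisfies
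\begin{equation}\label{eq:near}
\|\zv\|\le\sqrt\delta/4,\qquad\|\Ym\zv-\vv\|=\|\Em_1\vv'\|\le\sqrt\delta/4 .
\end{equation}
Thus $3/4\le\|\Ym\zv\|\le5/4$. The projection of $\Ym\zv$ onto the invariant subspace $\Rg(\Qm_i)$ has norm at least $3/4$, so $\|\Tm\Ym\zv\|\ge3\Lambda/4$. Hence $\zv$ is amplified. The map $\vv\mapsto\zv$ extends to an injective linear map on $\Rg(\Qm_i)$, and the claim follows.

Now let $\zv$ be any amplified vector and put $\wv=f_\sigma(\Lt)\Ym\zv$. Lemma \ref{lem:filter}(ii) gives
\begin{equation}\label{eq:margin}
\wv^T(\tau\Id-\Lt)\wv\ge\|\zv\|^2/h .
\end{equation}
By Lemma \ref{lem:age}, $\|\Ym'\zv-\wv\|\le3\eta K\sqrt\ell\,\|\zv\|$, and both $\Ym'\zv$ and $\wv$ have norm at most $K^2\sqrt\ell\,\|\zv\|$. Also $\|\tau\Id-\Lt\|\le3$. Replacing $\wv$ by $\Ym'\zv$ therefore changes the left side of \eqref{eq:margin} by at most $18\ell\eta K^3\|\zv\|^2\le3\|\zv\|^2/(4h)$. Let $\cv$ be $\zv$ padded with zeros so that $\Xm\cv=\Ym'\zv$. Then \eqref{eq:gram} yields
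\[
\tau\|\Xm\cv\|^2-\cv^T\hat\Hm\cv\ge\Big(\frac1{4h}-3\zeta\Big)\|\zv\|^2\ge0 .
\]
By \eqref{eq:cf}, $\pi_i\le\tau\le\lambda_i^+$. Taking $i=k$ shows that the output is defined. We have $\Vm^T\Vm=\Id$ by construction, and $\Vm^T\Lt\Vm\preceq\diag(\pi_1,\ldots,\pi_k)$ by \eqref{eq:gram}. Applying Courant--Fischer to the first $i$ columns of $\Vm$ gives $\lambda_i\le\pi_i$. This proves (i).

In case (B), inequality \eqref{eq:margin} shows that $\tau\Id-\Lt$ is positive definite on a subspace of dimension $k+1$, so $\lambda_{k+1}<\tau\le\lambda_i^+$. Under the hypothesis of (ii) we are therefore in case (A). Take $\zv$ as in \eqref{eq:near}, and now pad it to a vector $\cv$ with $\Xm\cv=\Ym\zv$. The component of $\Xm\cv$ orthogonal to $\Rg(\Qm_i)$ has squared norm at most $\delta/16$. Using \eqref{eq:gram}, $3\zeta\le1/4$ and $\|\Xm\cv\|\ge3/4$, we get
\[
\cv^T\hat\Hm\cv\le\lambda_i\|\Xm\cv\|^2+\frac\delta8+\frac\delta{64}\le(\lambda_i+\delta)\|\Xm\cv\|^2 .
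\]
With \eqref{eq:cf} this proves (ii).

For (iii), put $\alpha_j=\|\Vm^T\qv_j\|^2$. These numbers lie in $[0,1]$ and sum to $k$, and $\|\sin\Theta\|_F^2=\sum_{j>k}\alpha_j=\sum_{j\le k}(1-\alpha_j)$. By (ii),
\[
k\delta\ge\tr(\Vm^T\Lt\Vm)-\sum_{j\le k}\lambda_j=\sum_{j>k}\lambda_j\alpha_j-\sum_{j\le k}\lambda_j(1-\alpha_j)\ge(\lambda_{k+1}-\lambda_k)\|\sin\Theta\|_F^2 .\qedhere
\]
\end{proof}

None of these bounds depends on $t$, and the eigengap in (iii) is needed only at the time of the output. The choice $J=\lceil\log m\rceil$ gives update time
\begin{equation}\label{eq:polylog}
(k/\mu)^{\Oh(1)}\big(\delta^{-1}\log m\big)^{\Oh(\log(2\Delta)/\sqrt\eps)} .
\end{equation}
For $\delta=1$, bounded $\Delta$ and $m=n^{\Oh(1)}$, this is the bound stated in the introduction. For smaller $\eps$ it is better to use fewer levels. Suppose that $\delta=1$, $m=n^{\Oh(1)}$ and $k/\mu=n^{o(1)}$. Letting $J$ tend to infinity slowly enough gives update time $n^{o(1)}$ whenever
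\begin{equation}\label{eq:threshold}
\log(2\Delta)/\sqrt\eps=o(\log n).
\end{equation}

The normalisation $\|\Mm\|\le1$ in case (S) is easily removed. Suppose that the nonzero entries have absolute values in $[1,U]$. For each power of two $\rho\in[1,2U]$, run the algorithm with accuracy $\eps/(4\Delta)$ on the matrix whose entries are clipped to $[-\rho,\rho]$ and divided by $\rho\Delta$. At each time consult the least $\rho$ for which nothing is clipped. Then $\rho\le2\|\Mm\|$ unless $\Mm=\mathbf 0$, so the eigenvalue error is at most $\eps\|\Mm\|$. For positive semi-definite $\Mm$ this is the multiplicative approximation of the largest eigenvalue asked for in \cite{as}. The leading singular values and vectors of a matrix $\Bm$ with sparse rows and columns are covered by taking $\Mm=\left[\begin{smallmatrix}\mathbf 0&\Bm\\\Bm^T&\mathbf 0\end{smallmatrix}\right]$.

\section{Incremental Cluster Membership}\label{sec:cluster}

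We return to case (G). Running $k$-means on all the rows of $\Vm$ would cost at least $n$ per update, so we find the centres from a sample of rows. As in \cite{njw}, we use the normalised rows $\hat\vv_x=\Vm[x,:]/\|\Vm[x,:]\|$. Zero rows are labelled arbitrarily.

To sample, keep a balanced binary tree over the rows of the stored array, in which each node holds the Gram matrix of the rows below it. Writing an entry then costs $\Oh(\ell^2\log n)$. Given $\Cm$, the sum of $\|\Vm[x,:]\|^2$ below a node is computed from its Gram matrix. Descending the tree thus draws $x$ with probability $\|\Vm[x,:]\|^2/k$ in time $Q^{\Oh(1)}$. In Algorithm \ref{alg:cluster}, $c_0$ is a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{Fully Dynamic Spectral Clustering}\label{alg:cluster}
\begin{algorithmic}[1]
\REQUIRE An edge insertion or deletion, number of clusters $k$, parameter $\mu$
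\STATE Update $\Vm$ by Theorem \ref{thm:main}, with $\eps=\delta=1$ and $J=\lceil\log m\rceil$
\STATE Draw $N=\lceil c_0k\log m\rceil$ vertices independently, with probabilities $\|\Vm[x,:]\|^2/k$
\STATE Call a sample $x$ \emph{central} if at least $N/(2k)$ samples $y$ have $\|\hat\vv_x-\hat\vv_y\|\le1/5$
\STATE Take as centres a maximal set of central $\hat\vv_x$ with pairwise distances greater than $3/5$
\RETURN The centres; a queried vertex $x$ is assigned to the centre nearest to $\hat\vv_x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cluster}
Algorithm \ref{alg:cluster} takes worst-case time $(k\mu^{-1}\log m)^{\Oh(1)}$ per update and per membership query. Suppose that at time $t$ the graph has no isolated vertices, and has a partition $C_1,\ldots,C_k$ such that at most $\phi\vol(C_i)$ edges leave each $C_i$. Suppose also that $\psi=k(\phi+\mu)/\lambda_{k+1}\le10^{-5}$. Then, with probability at least $1-2m^{-10}$, the algorithm defines $k$ clusters $\hat C_i$ which, suitably numbered, satisfy
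\[
\sum_{i=1}^k\frac{\vol(C_i\setminus\hat C_i)}{\vol(C_i)}\le4800\,\psi .
\]
\end{theorem}
\begin{proof}
The first step follows the structure theorem of Peng, Sun and Zanetti \cite{psz}. For $x\in C_i$ put $\alpha_x=\sqrt{d_x/\vol(C_i)}$. Let column $i$ of $\Gm\in\mathbb{R}^{n\times k}$ equal $\alpha_x$ on $C_i$ and zero elsewhere. Then $\Gm^T\Gm=\Id$ and $\sum_{i\le k}\lambda_i\le\tr(\Gm^T\Lt\Gm)\le k\phi$. By Theorem \ref{thm:main}(i), $\tr(\Vm^T\Lt\Vm)\le2k(\phi+\mu)$. Since $\Lt\succeq\lambda_{k+1}(\Id-\Qm_k\Qm_k^T)$, the squared sines of the canonical angles to $\Rg(\Qm_k)$ sum to at most $\psi$ for $\Gm$ and $2\psi$ for $\Vm$. Align each basis with $\Qm_k$ by an orthogonal matrix and use $1-\cos\theta\le\sin^2\theta$. This gives an orthogonal matrix $\Om$, with rows $\ov_1,\ldots,\ov_k$, such that
\[
\|\Vm-\Gm\Om\|_F^2\le\big(\sqrt{2\psi}+\sqrt{4\psi}\big)^2\le12\psi .
\]

Call $x\in C_i$ \emph{good} if $\|\Vm[x,:]-\alpha_x\ov_i\|\le\alpha_x/20$, and \emph{bad} otherwise. A good vertex has $\|\hat\vv_x-\ov_i\|\le1/10$. Summing over the bad vertices, $\sum\alpha_x^2\le4800\psi$ and $\sum\|\Vm[x,:]\|^2\le21^2\cdot12\psi\le1/8$. Over the good vertices of any one cluster, $\sum\|\Vm[x,:]\|^2\ge(19/20)^2(1-4800\psi)\ge3/4$. By Chernoff bounds, with probability at least $1-m^{-10}$ each cluster supplies at least $N/(2k)$ good samples, and fewer than $N/(2k)$ samples are bad.

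In that event every good sample is central. Every central sample is within $1/5$ of a good one, and so within $3/10$ of some $\ov_i$. As $\|\ov_i-\ov_j\|=\sqrt2>6/5$ for $i\ne j$, exactly one centre is chosen near each $\ov_i$. A good vertex of $C_i$ is within $2/5$ of that centre and at distance more than $1$ from the others. Only bad vertices can therefore be misclassified.
\end{proof}

Nothing is assumed about the graphs at other times, so clusters may merge, split or vanish along the way. The number of clusters can also be chosen afresh at each time. The values $\pi_i$ estimate the first $k$ eigenvalues, and the proof applies to the first $k'$ columns of $\Vm$ for any $k'\le k$.

\section{Computational Limits}\label{sec:lower}

We now show that the dependence on $\eps$, $\Delta$ and $\mu$ has the right form. The bound counts only writes to the stored array. It holds even for a scheme with unlimited computation and advance knowledge of the updates. The radial vectors on trees that we use are familiar from bounds of Alon--Boppana type \cite{friedman}.

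\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all large $n$, all $\eps\le c$ and all $\mu\in(0,1]$. In each case below there is a fixed periodic sequence of updates on which every $(\eps,\mu)$-accurate explicit scheme of width at most $\sqrt n$ writes, on average per update, at least the stated number of entries:
\begin{enumerate}
\item[(S)] $c\min\{\Delta^{c/\sqrt\eps},\,n^c\}$ for sparse matrices, with $k=1$ and $3\le\Delta\le n^c$;
\item[(G)] $c\min\{2^{c/\sqrt\eps}+\mu^{-1/2},\,n^c\}$ for graphs with $\Oh(n)$ edges, with $k=2$.
\end{enumerate}
For a randomised scheme this holds in every period in which its outputs are accurate.
\end{theorem}
\begin{proof}
\textit{Construction.} We use $N=\lceil3\sqrt n\,\rceil$ disjoint gadgets, built from the complete $\beta$-ary tree with $H$ levels. Unused indices have zero rows. Each gadget can be off or on.

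In case (S), take $\beta=\Delta-1$. A gadget is one tree with the entry $1/(2\sqrt\beta)$ on each edge. It is switched on by placing $1/2$ on the diagonal at the root.

In case (G), take $r\in\{1,2\}$ and $\beta=r^2$. A gadget consists of $r+1$ trees. Each tree vertex is joined to a hub, common to all gadgets, by enough parallel edges to make its degree $r^2+r$. A gadget is switched on by deleting the $r$ hub edges of each root and joining its $r+1$ roots in a clique. This takes at most nine updates and preserves the degrees of tree vertices.

Let $H$ be the largest even integer such that $H\beta^H\le n^{1/10}$ and
\[
H\le(768\eps)^{-1/2}\ \text{ if }\beta\ge2,\qquad H\le\mu^{-1/2}\ \text{ if }\beta=1 .
\]
We use $\beta=1$ only when $\mu\le1/100$, since otherwise the term $\mu^{-1/2}$ is absorbed by the constant. For small $c$ and large $n$ we have $H\ge10$ and $N\ge576H^4$, and the gadgets fit into $n$ indices. One period switches each gadget on and off in turn, using at most $18N$ updates.

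\textit{Spectrum.} Let $\Mm'$ be $\Mm$ without the hub, so that $\Mm'=\Mm$ in case (S). Let $\Sm$ be the adjacency matrix of the path on $H$ vertices. Put $\alpha=1/2$ in case (S) and $\alpha=1/(r+1)$ in case (G). The normalised indicators of the levels of a gadget span an invariant subspace of $\Mm'$. In this basis $\Mm'$ acts as $\alpha\Sm$ if the gadget is off, and as $\alpha(\Sm+\ev_1\ev_1^T)$ if it is on. These matrices have positive eigenvectors with $i$th entries $\sin\frac{i\pi}{H+1}$ and $\sin\frac{(H+1-i)\pi}{2H+1}$. The corresponding eigenvalues are
\[
\theta_0=2\alpha\cos\frac\pi{H+1},\qquad\theta_1=2\alpha\cos\frac\pi{2H+1},
\]
and by the Schur test they are the norms of the respective gadget blocks. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$,
\[
\xi:=\theta_1-\theta_0\ge4\alpha\Big(\frac1{(H+1)^2}-\frac1{(2H+1)^2}\Big)\ge\frac2{3H^2}.
\]

Suppose that exactly one gadget is on, and let $\uv$ be its positive unit eigenvector, extended by zeros. Switching on adds to $\Mm'$ a matrix with one positive eigenvalue. So the two largest eigenvalues of $\Mm'$ are $\theta_1$ and $\theta_0$. By interlacing, the eigenvalues $\omega_i=1-\lambda_i$ of $\Mm$ satisfy $\omega_k\ge\theta_0\ge\omega_{k+1}$. The vector $(\Mm-\theta_1\Id)\uv$ vanishes away from the hub. The active gadget holds at most a fraction $1/N$ of the hub's edges, so the Cauchy--Schwarz inequality gives $\|(\Mm-\theta_1\Id)\uv\|\le N^{-1/2}$.

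\textit{The output must approximate $\uv$.} Let $e=\eps\max(\lambda_k,\mu)$. We have $\lambda_k\le1-\theta_0\le1$, and $\lambda_k\le5/H^2$ if $\beta=1$. The choice of $H$ therefore ensures $e\le1/(768H^2)$, provided $c\le1/3840$. Let $\Em$ be the positive part of $\Mm-\theta_0\Id$, so that $\tr\Em=\sum_{i\le k}(\omega_i-\theta_0)$. Accuracy of the output $\Vm$ gives
\[
\tr(\Vm^T\Em\Vm)\ge\tr\big(\Vm^T(\Mm-\theta_0\Id)\Vm\big)\ge\tr\Em-2e ,
\]
that is, $\|(\Id-\Vm\Vm^T)\Em^{1/2}\|_F^2\le2e$. The scalar inequality $|\sqrt{\max(x,0)}-\sqrt\xi|\le|x-\xi|/\sqrt\xi$ shows that $\|\Em^{1/2}\uv-\sqrt\xi\,\uv\|\le(\xi N)^{-1/2}$. Hence
\begin{equation}\label{eq:forced}
\|(\Id-\Vm\Vm^T)\uv\|\le\sqrt{2e/\xi}+\frac1{\xi\sqrt N}\le\frac1{16}+\frac1{16}=\frac18 .
\end{equation}

\textit{The vector $\uv$ is spread out.} We have $\sum_{j=1}^H\sin^2\frac{j\pi}{2H+1}=(2H+1)/4$. The squared norm of $\uv$ on the last $H/2$ levels is therefore at least
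\[
\frac4{2H+1}\sum_{j=1}^{H/2}\Big(\frac{2j}{2H+1}\Big)^2=\frac{2H(H+1)(H+2)}{3(2H+1)^3}\ge\frac1{12}.
\]
Each vertex on these levels contributes at most $2/(H\beta^{H/2})$. After removing any set of at most $s=H\beta^{H/2}/96$ coordinates, $\uv$ thus retains norm at least $(1/12-1/48)^{1/2}=1/4$.

\textit{Counting writes.} Let $S$ be the set of rows of the array written during one period, and suppose that $|S|\le Ns/2$. The column space $\mathcal W$ of the array, with the rows in $S$ set to zero, is the same throughout the period. At least $N/2$ gadgets meet $S$ in at most $s$ indices. For each of these, \eqref{eq:forced} shows that $\Pm_{\bar S}\uv$ is within distance $1/8$ of $\mathcal W$. So the unit vector $\Pm_{\bar S}\uv/\|\Pm_{\bar S}\uv\|$ is within distance $1/2$ of $\mathcal W$, and its projection onto $\mathcal W$ has squared norm at least $3/4$. These unit vectors have disjoint supports. It follows that
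\[
\dim\mathcal W\ge\tfrac34\cdot\tfrac N2>\sqrt n,
\]
which contradicts the bound on the width. Hence the scheme writes at least $s/36$ entries per update on average.

By the maximality of $H$, one of its constraints fails for $H+2$. If it is the first, then $H\beta^{H/2}\ge n^{1/30}$. Otherwise $H=\Omega(\eps^{-1/2})$ when $\beta\ge2$, and $H=\Omega(\mu^{-1/2})$ when $\beta=1$. This proves (S), since $\Delta-1\ge\sqrt\Delta$. Taking the better of $r=1$ and $r=2$ proves (G).
\end{proof}

Together with \eqref{eq:threshold}, this determines when explicit eigen-updating can be fast. Let $\eps\le c$ and $m=n^{\Oh(1)}$, and ask for both width and update time $n^{o(1)}$. For graphs with $k=2$, this is achievable if and only if $\eps\log^2n\to\infty$ and $\mu=n^{-o(1)}$. For the leading eigenvector of a sparse matrix with $3\le\Delta\le n^c$ and $\mu=1$, it is achievable if and only if $\log\Delta/\sqrt\eps=o(\log n)$.

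\section{Discussion}\label{sec:disc}

We have shown that the extremal eigenvectors of a sparse symmetric matrix, or of the normalised Laplacian of any graph, can be followed through arbitrary changes in polylogarithmic worst-case time at any fixed accuracy. The error does not grow with the number of changes. The same time bound then holds for spectral clustering. For explicit schemes, subpolynomial update time extends down to accuracies just above $1/\log^2n$ and no further.

These results are asymptotic. The exponents are large and have not been optimised, the analysis assumes exact arithmetic, and we make no claim about practical speed relative to \cite{dgc}. Integer edge weights are allowed, but a large change of weight counts as proportionally many updates.

Three questions remain. For graphs, the bound \eqref{eq:polylog} has an extra factor $\log\log n$ in the exponent compared with Theorem \ref{thm:lower}. We do not know whether time $2^{\Oh(1/\sqrt\eps)}(\log n)^{\Oh(1)}$ is possible. The lower bound also leaves open whether eigenvalues alone, or implicitly represented eigenvectors, can be maintained quickly at higher accuracy. Finally, the eigen-updating algorithm uses randomness only in Algorithm \ref{alg:peel}, so a deterministic version of that static procedure would make it deterministic.

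\end{document}
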